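# Graph-Based Semi-Supervised Learning at the Limit of *Safety*

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheshadri et al. [2021] asked what accuracy a graph-based semi-supervised learning algorithm can guarantee on a partially labelled latent model, in terms of the homophily $p-q$ and the quantity of labels. Their main theorem is false as stated, and we replace it with a sharp one. With enough labels, the best accuracy that can be guaranteed on the unlabelled nodes is $(1+\sqrt{|p-q|})/2$. A polynomial-time algorithm attains it with no assumption on the latent space or the homophily function. We also determine, up to absolute constants, how much additional homophily is needed when nodes and labels are finite in number. The underlying guarantee holds on every fixed graph. In the worst case, the discrete CSX estimator makes asymptotically at least twice the optimal number of mistakes.

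## 1 INTRODUCTION

Labels are often far more expensive than relations between data points. Graph-based semi-supervised learning (G-SSL) exploits this by inferring the missing labels from a graph. Well-known methods include Label Propagation (LP) [Bengio et al., 2006] and Expander [Ravi and Diao, 2016].

To compare such methods, Sheshadri et al. [2021] introduced *GLM-safety*: the range of mean intra-class and inter-class edge probabilities $(p,q)$ on which a given accuracy is guaranteed. Their Theorem 1 concerns the discrete version of their algorithm CSX. With $n$ nodes and labels revealed at rate $\epsilon$, it asserts at most $s$ mistakes, with probability above $1-1/n$, whenever

$$\gamma_1(p-q)+\gamma_3\epsilon^2+\epsilon/n\ \ge\ \sqrt{48c\,(1-s/n)\ln n/n}.$$

Here $\gamma_1,\gamma_3>0$ are tuning parameters and $c$ is bounded in terms of them. This cannot be correct. If all edge probabilities equal $1/2$ and $\epsilon\in(0,1)$ is fixed, the condition holds with $s=0$ for large $n$, although the graph is independent of the labels. The proof relies on the inequalities of Ke and Honorio [2019], whose Hoeffding bound centres conditionally independent variables at their unconditional means. Such variables concentrate, in general, only around their conditional means.

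Other work does not supply a replacement. Sharp results are known for block models with side information [Saad and Nosratinia, 2018], and error bounds for particular latent space models [Gao et al., 2020]. Tang et al. [2013] prove consistency for universal kernels. The closest result we know that assumes only a gap $h$ between mean intra-class and inter-class similarity is the weak learning theorem of Balcan and Blum [2006]; see also Balcan et al. [2008]. It obtains an advantage of order $h$ over guessing from about $h^{-2}$ labels, up to logarithms.

We show that the optimal advantage is $\sqrt h/2$, and that the number of labels needed is of order $(\ln n)/h$. More precisely, we give a sufficient condition for each accuracy (Theorem 1) and a converse that matches its leading term exactly and its remainder up to a constant (Theorem 2). Proposition 2 covers exact and nearly exact recovery. Theorem 3 shows that CSX falls short of this limit.

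## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

This section fixes notation, recalls CSX, and defines the new algorithm.

**G-SSL setting.** Let $A$ be the adjacency matrix of a graph on $[n]$, with labels $y\in\{\pm1\}^n$. Each label is revealed independently with probability $\epsilon$. Write $\mathcal L$ for the revealed nodes, $U$ for the others, and $w=y1_U$. Products of vectors are entrywise. Set

$$\nu=\frac{\ln n}{n},\qquad \lambda=\frac{\ln n}{\epsilon n}.$$

Throughout, $n$ exceeds an absolute constant, $\epsilon\le1/2$, and $\lambda$ is below a small absolute constant. Some condition like the last is unavoidable: if $\epsilon n\ll\ln n$, no label is revealed with probability far above $1/n$. The notation $O(\cdot)$, $\lesssim$ and $\asymp$ hides absolute constants.

All sums are normalised:

$$\langle u,v\rangle=\tfrac1n\textstyle\sum_i u_iv_i,\quad \|u\|_1=\langle|u|,1\rangle,\quad \|u\|_2^2=\langle u,u\rangle,\quad (Mu)_i=\langle M_i,u\rangle,$$

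where $M_i$ is row $i$ of $M$. Let $B_{ij}=2A_{ij}-1$ for $i\ne j$, and $B_{ii}=0$. Then $|\langle z,Bz\rangle|\le\|z\|_1^2$ for every $z$.

**LP, Expander and CSX.** In this notation, discrete CSX maximises

$$\gamma_1\langle z,Az\rangle+\gamma_3\langle z,y1_{\mathcal L}\rangle^2+\tfrac2n\langle z,y1_{\mathcal L}\rangle \tag{1}$$

over balanced $z\in\{\pm1\}^n$. Discrete LP and Expander are the case $\gamma_3=0$.

**Safe Polytope Refinement (SPR).** Our algorithm maintains a compact convex set $K$ of pairs $(z,\delta)$, where $z\in[-1,1]^n$ is a candidate for $w$ and $\delta$ is a candidate for $\langle w,Bw\rangle$. To read a prediction from $K$, let $v\in[-1,1]^n$ minimise

$$\|v\|_\infty^2+\max_{(z,\delta)\in K}\big(\delta-2\langle v,z\rangle\big), \tag{2}$$

and put $g(K)=v/\|v\|_\infty$. If $v=0$ or $K=\emptyset$, put $g(K)=0$. We also use the convex set

$$Z(K)=\{(z,u,\delta):(z,\delta)\in K,\ |z|\le u\le1,\ \|u\|_1^2\le\delta\}.$$

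Let $T=\lceil\log_2n\rceil$, $\epsilon_0=\epsilon_1=\epsilon/4$, and $\epsilon_t=2^{t-T}\epsilon/4$ for $2\le t\le T$. Form disjoint batches $L_0,\dots,L_T$ by placing each revealed node independently in $L_t$ with probability $\epsilon_t/\epsilon$. The following steps return a vector $g\in[-1,1]^n$.

*Step 1: pilot.* Let $\tilde y$ be a row of $B+I$ maximising $|\langle\tilde y,B\tilde y\rangle|$. Negate it if this reduces its number of mistakes on $L_0$. Let $\hat\kappa$ be the resulting number of mistakes divided by $\epsilon_0n$, and set $\eta=4\hat\kappa+160\lambda+2\epsilon$.

For $t\ge1$, let $V_t=[n]\setminus\bigcup_{j<t}L_j$, and define

$$\hat w_t=\frac{1-\epsilon}{1-\sum_{j<t}\epsilon_j}\,\tilde y1_{V_t}+\frac{1-\epsilon}{\epsilon_t}(y-\tilde y)1_{L_t},\qquad \lambda_t=\frac{120\nu}{\epsilon_t},\qquad r_t=\sqrt{\lambda_t\eta}+\lambda_t.$$

Error bars for this estimate of $w$ are given by the norm

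$$N_t(\tau)=\sqrt{\lambda_t}\max_{\phi\in[0,1]^n,\ \|\phi\|_1\le\eta}\langle\tau^2,\phi\rangle^{1/2}+\lambda_t\|\tau\|_\infty,$$

which satisfies

$$N_t(\tau)\le r_t\|\tau\|_\infty,\qquad N_t(\tau)\le\sqrt{\lambda_t}\|\tau\|_2+\lambda_t\|\tau\|_\infty. \tag{3}$$

*Step 2: best neighbourhood.* Put $a=\|B\hat w_1\|_\infty$ and $\hat H=\langle\hat w_1,B\hat w_1\rangle$. If $|\hat H|\le a^2/2+30r_1^2$, return a signed row $g=\pm B_i$ with $\langle g,\hat w_1\rangle=a$. Otherwise replace $B$ by $\operatorname{sign}(\hat H)B$.

*Step 3: accurate pilot.* If $\hat\kappa\le50\lambda$, put $z^0=\tilde y1_U$ and

$$\varphi(z)=2\langle Bz^0,z\rangle-\langle z^0,Bz^0\rangle-\|z-z^0\|_1^2,$$

and return $g(K)$ for $K=\{(z,\delta):z\in[-1,1]^n,\ -7\le\delta\le\varphi(z)\}$.

*Step 4: refinement.* Otherwise start from $K_1=\{(z,\delta)\in[-1,1]^{n+1}:\|z-\tilde y\|_1\le\eta\}$. For $t=2,\dots,T$, let $Z=Z(K_{t-1})$. If $Z$ is empty, set $K_t=K_{t-1}$. If not, proceed as follows.

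1. Pick $(z^0,u^0,\delta^0)\in Z$. Put $g=g(K_{t-1})$ and $E_{ij}=B_{ij}-g_ig_j$.
2. Consider matrices with $M_{ii}=0$ and $M_{ij}=2\theta_{ij}E_{ij}$ for $i\neq j$, where $\theta_{ij}\ge0$ and $\theta_{ij}+\theta_{ji}=1$. Choose one minimising
$$\max_{(z,u,\delta)\in Z}\ \frac1n\sum_i\min\{u_i,\,1-\tilde y_iz_i\}\,\|M_i\|_2. \tag{4}$$
3. With $d=z-z^0$ and $\hat d=\hat w_t-z^0$, define the affine function
$$\ell(z)=\langle z^0,Bz^0\rangle+2\langle Bz^0,d\rangle+2\langle g,\hat d\rangle\langle g,d\rangle-\langle g,\hat d\rangle^2+\langle d,M\hat d\rangle.$$
4. Let $K_t$ consist of the points of $K_{t-1}$ satisfying
$$|\langle\tau,z-\hat w_t\rangle|\le N_t(\tau)\quad\text{for every row and column }\tau\text{ of }M, \tag{5}$$
$$\delta\le\ell(z)+N_t(M^\top\hat d)+18r_t^2. \tag{6}$$

Return $g(K_T)$.

*Prediction.* Keep the revealed labels. Independently for each $i\in U$, predict $+1$ with probability $(1+g_i)/2$.

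**Scalability of SPR.** The algorithm does not use $p$, $q$ or $s$. It solves $O(\log n)$ convex programs of polynomial size, so it runs in polynomial time. To make the inner problem of (4) a linear program, one may replace $\|u\|_1^2\le\delta$ by its tangents at multiples of $1/n$. This change, and solving to inverse-polynomial accuracy, are absorbed by the slack in Lemma 3 below. We have not optimised the constants or the running time.

## 3 PARTIALLY LABELLED GRAPH LATENT MODEL (PL-GLM)

We use the model of Sheshadri et al. [2021] unchanged.

**Definition 1** (PL-GLM). *The label vector $y$ is balanced. Latent variables $x_i\sim P_{y_i}$ are drawn independently from two distributions on an arbitrary domain. Given these, edges appear independently with probabilities $f(x_i,x_j)$, for a symmetric measurable $f$ with values in $[0,1]$. Labels are revealed at rate $\epsilon$, independently of everything else.*

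Let $p$ and $q$ be the mean edge probabilities over same-class and different-class pairs, respectively. Put $h=|p-q|$, and choose $\sigma\in\{\pm1\}$ with $p-q=\sigma h$.

## 4 GENERALIZATION BOUNDS

Let $S$ be the number of mistakes. A budget of $s$ mistakes corresponds to accuracy $(1+m)/2$ on $(1-\epsilon)n$ unlabelled nodes, where

$$m=1-\frac{2s}{(1-\epsilon)n}.$$

Define

$$R(m)=(1-m)\min\Big\{\frac{\ln n}{\epsilon n},\,1-m\Big\}+m\sqrt{\frac{(1-m)\ln n}{n}}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\ln n\le s\le(1-\epsilon)n/2$ and*

$$|p-q|\ \ge\ m^2+C\,R(m), \tag{7}$$

*then under every PL-GLM with parameters $p,q$, SPR satisfies $P(S>s)<1/n$.*

The theorem follows from a guarantee that needs no generative model.

**Proposition 1.** *Fix any graph and any labels, balanced or not. Let $\kappa=1-|\langle y,By\rangle|$ and $H_U=\langle w,Bw\rangle$. With probability $1-O(n^{-3})$, the vector $g$ returned by SPR and $G=\langle g,w\rangle$ satisfy*

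$$G_+^2\ \ge\ |H_U|-O\big(\kappa\min\{\lambda,\kappa\}+\nu\big), \tag{8}$$

$$\|Bw\|_\infty\ \lesssim\ G_++\sqrt\lambda. \tag{9}$$

*Proof sketch.* If $\delta\le\|z\|_1^2+X$ throughout $K$, a minimax argument gives $\langle g(K),z\rangle_+^2\ge\delta-X$ throughout $K$. The task is to make $X$ small while keeping $(w,H_U)$ in $K$.

On the candidates that still obstruct progress, $B$ is close to the rank-one matrix $gg^\top$. The program (4) charges each entry of the difference to the endpoint where sampling noise costs less. A fresh batch then improves $X$ to $O(r_t\sqrt X+r_t^2)$. Because the batches double in size, the final error is $O(r_T^2)$. Full proofs are in Supplements A and B.

**Novelty.** Several ingredients have precedents.

- Predicting by a game against a polytope of labellings follows Balsubramani and Freund [2015].
- Choosing the best neighbourhood as a pilot follows Bansal et al. [2004].
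- Doubling batches is a standard localisation device, as in Hazan and Kale [2014].
- The inequality $|\langle z,Bz\rangle|\le\|z\|_1^2$ is the familiar comparison of kernel discrepancy with total variation [Sriperumbudur et al., 2010].

What is new is the charging and refinement argument, the sharp condition it yields, and the matching converse.

**Takeaways.**

- **Homophily.** Only $|p-q|$ matters, and its sign need not be known.
- **Effect of revealed labels.** One can take $m=(1-o(1))\sqrt h$ once $\epsilon nh/\ln n\to\infty$. For fixed $h\in(0,1)$, the loss in accuracy is $O(\lambda+\sqrt\nu)$. Up to the factor $\ln n$, the cost of scarce labels therefore decays as the reciprocal of their number, rather than its square root.
- **Accuracy.** Budgets below $\ln n$ are covered by the next result, proved in Supplement D.

**Proposition 2.** *Let $0\le s\le\sqrt n$ be an integer, and put $\chi=\frac{s+1}{n}n^{-1/(s+1)}$. If $1-h\le\chi/20$, then $\pm\operatorname{sign}(B\tilde y)$, oriented by majority on $\mathcal L$, has $P(S>s)<1/n$. If $p+q=1$ and $1-h\ge200\chi$, no algorithm has this guarantee for all PL-GLMs with parameters $p,q$.*

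| Target | Critical homophily |
|---|---|
| Exact recovery | $1-h\asymp n^{-2}$ |
| $s\le\sqrt n$ | $1-h\asymp\frac{s+1}{n}n^{-1/(s+1)}$ |
| $C'\ln n\le s\le(1-\epsilon)n/2$ | $h-m^2\asymp R(m)$ |
| Chance level, $m=0$ | $h\asymp\ln n/(\epsilon n)$ |

Table 1: The weakest conditions on $h=|p-q|$ that guarantee each target, by Theorems 1 and 2 and Proposition 2. Here $C'$ is a large absolute constant.

## 5 GLM-SAFETY

We now compare SPR with all other algorithms, and then with CSX.

**Parameter space.** For given $n$ and $\epsilon$, let $\Omega(\mathbf A,s)$ be the set of pairs $(p,q)$ such that algorithm $\mathbf A$ has $P(S>s)<1/n$ for every PL-GLM with these parameters and every balanced $y$. Uniformity in $y$ excludes algorithms with the answer built in.

**Definition 2** (GLM-safety, after Sheshadri et al. [2021]). *$\mathbf A_1$ is GLM-safer than $\mathbf A_2$ at budget $s$ if $\Omega(\mathbf A_2,s)\subseteq\Omega(\mathbf A_1,s)$.*

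**GLM-safety of any algorithm.** The following converse applies even to computationally unbounded algorithms that know $p$ and $q$. It is proved in Supplement C.

**Theorem 2.** *Let $\ln n\le s\le(1-\epsilon)n/2$. For every algorithm $\mathbf A$, we have $(p,q)\notin\Omega(\mathbf A,s)$ in each of these cases:*

*(a) $|p-q|\le m^2$;*

*(b) $p+q=1$ and $|p-q|\le m^2+R(m)/100$.*

**GLM-safety of CSX.** For fixed parameters, SPR errs on at most a fraction $(1-\sqrt h)/2+o(1)$ of $U$. CSX can err on twice as many.

**Theorem 3.** *Fix $\epsilon$, $\gamma_1,\gamma_3>0$, $0<q<p<1$, and $\beta<1-\sqrt{p-q}$. There is a PL-GLM with parameters $p,q$ on which, with probability tending to one, every maximiser of (1) errs on more than a fraction $\beta$ of $U$.*

*Proof.* Put each node in a core $\mathcal C$ with probability $a$, and otherwise in a fringe $\mathcal F$. The latent variable records this choice and the label. The edge probability is $(1+y_iy_j)/2$ within the core, $f_0-\tau y_iy_j$ between core and fringe, and $f_0$ within the fringe. Then

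$$p-q=a^2-4\tau a(1-a),\qquad q=(1-a^2)f_0+2\tau a(1-a).$$

For small $\tau>0$ these equations have a solution, with $a\to\sqrt{p-q}$ and $f_0\to q/(1-p+q)\in(0,1)$ as $\tau\to0$.

Write $t=\langle z,1_{\mathcal C}\rangle$, $u=\langle z,y1_{\mathcal C}\rangle$ and $v=\langle z,y1_{\mathcal F}\rangle$. Hoeffding's inequality and a union bound give, uniformly over balanced $z$,

$$\langle z,Az\rangle=(\tfrac12-f_0)t^2+\tfrac12u^2-2\tau uv+o(1),\qquad |t|+|u|\le a+o(1).$$

Let $z$ maximise (1). Let $ne_C$ and $ne_L$ count its mistakes on $\mathcal C$ and on $\mathcal L$, and let $ne_F$ count its *correct* predictions on $\mathcal F\cap U$.

Comparison with $-z$ gives $\langle z,y1_{\mathcal L}\rangle\ge0$. The function $(\frac12-f_0)t^2+\frac12u^2$ is maximised on $|t|+|u|\le a$ only at $(0,\pm a)$. Hence comparison with $y$ shows that $e_L$ and $a-|u|$ are arbitrarily small when $\tau$ is small and $n$ is large. The revealed core nodes have mass $\epsilon a+o(1)$, which rules out $u\approx-a$. We may therefore assume $e_C\le a/4$ and $e_L\le\epsilon/2$.

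Let $z^*$ equal $y$ negated on $\mathcal F\cap U$, rebalanced on $o(n)$ nodes. We have $|t|\le2e_C+o(1)$, $u=a-2e_C+o(1)$ and $v(z)-v(z^*)\ge2(e_F-e_L)-o(1)$. The objective at $z$ minus that at $z^*$ is thus at most

$$\gamma_1\big[-ae_C+4\tau(e_C+e_L)-4\tau ae_F\big]-2\gamma_3\epsilon e_L+o(1).$$

This difference is nonnegative, so for small fixed $\tau$ we get $e_F=o(1)$. Hence $z$ errs on at least a fraction $1-a-o(1)>\beta$ of $U$. □

**Discussion.** Fix $m\in(0,1)$ and let $\lambda\to0$. The safety region of SPR contains that of any other algorithm, apart from a strip of width $O(R(m))$. Its area tends to $(1-m^2)^2$, the largest possible value. On homophilous models with fixed $\epsilon$, CSX needs $p-q\ge((1+m)/2)^2$, whereas $p-q>m^2$ suffices for SPR. When $p-q<1/4$, CSX can do worse than guessing on $U$.

## 6 CONCLUSION

Among conditions stated in terms of $p-q$, as the original theorem is, condition (7) is optimal up to the constant multiplying its remainder. Its leading term is optimal for every pair $(p,q)$. We have shown that the remainder is necessary only on the line $p+q=1$, and it may be smaller when both probabilities are near $0$ or near $1$. That refinement, more than two classes, and a message-passing implementation remain open.

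## References

M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. ICML, 2006.

M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. Machine Learning, 2008.

A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

N. Bansal, A. Blum, and S. Chawla. Correlation clustering. Machine Learning, 2004.

Y. Bengio, O. Delalleau, and N. Le Roux. Label propagation and quadratic criterion. In Semi-Supervised Learning, 2006.

D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

F. Gao, Z. Ma, and H. Yuan. Community detection in sparse latent space models. arXiv:2008.01375, 2020.

E. Hazan and S. Kale. Beyond the regret minimization barrier. JMLR, 2014.

C. Ke and J. Honorio. Exact inference with latent variables in an arbitrary domain. arXiv:1902.03099, 2019.

S. Ravi and Q. Diao. Large scale distributed semi-supervised learning using streaming approximation. AISTATS, 2016.

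H. Saad and A. Nosratinia. Community detection with side information: exact recovery under the stochastic block model. IEEE JSTSP, 2018.

S. Sheshadri, A. Saha, P. Patel, S. Datta, and N. Ganguly. Graph-based semi-supervised learning through the lens of safety. UAI, 2021.

M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. JMLR, 2010.

M. Tang, D. Sussman, and C. Priebe. Universally consistent vertex classification for latent positions graphs. Annals of Statistics, 2013.

## SUPPLEMENTARY MATERIAL

Two standard results are used repeatedly.

- **Minimax theorem** [Sion, 1958]. For a continuous convex-concave function on a product of compact convex sets, minimum and maximum may be exchanged.
- **Freedman's inequality** [Freedman, 1975]. Consider martingale differences bounded by $b$, with total conditional variance at most $V$. Except with probability $2n^{-6}$, their sum has absolute value at most $\sqrt{12V\ln n}+4b\ln n$.

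We use $O(n\log n)$ bounds of the second kind, so they hold simultaneously with probability $1-O(n^{-3})$, abbreviated w.h.p. Put $\alpha=|U|/n$ and $\bar\alpha=1-\epsilon$. W.h.p., $|\mathcal L|\le3\epsilon n/2$, $\alpha\ge1/4$ and $|\alpha-\bar\alpha|\lesssim\sqrt\nu$.

### A Proof of Proposition 1

**Lemma 1.** *If $\delta\le\|z\|_1^2+X$ on $K$, then $\langle g(K),z\rangle_+^2\ge\delta-X$ on $K$.*

*Proof.* For fixed $(z,\delta)\in K$, the choice $v=\|z\|_1\operatorname{sign}(z)$ gives $\|v\|_\infty^2+\delta-2\langle v,z\rangle\le X$. By the minimax theorem, the minimum of (2) is at most $X$. For the minimiser, put $b=\|v\|_\infty\ge0$. Then, on $K$,
$$\delta-X\le2b\langle g(K),z\rangle-b^2\le\langle g(K),z\rangle_+^2.\qquad\square$$

**The pilot.** Let $\kappa_0$ be the fraction of nodes where $\tilde y\ne y$. The zero diagonal gives $\kappa\ge1/n$. Some row of $B$ has $|\langle B_i,y\rangle|\ge1-\kappa$, so some row of $B+I$ is within $\|\cdot\|_1$-distance $2\kappa$ of $y$ or $-y$. Consequently $|\langle\tilde y,B\tilde y\rangle|\ge1-5\kappa$. For a suitable sign,

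$$|\langle\tilde y,B\tilde y\rangle|+|\langle y,By\rangle|\le\frac1{n^2}\sum_{i,j}|\tilde y_i\tilde y_j\pm y_iy_j|=1\pm\langle\tilde y,y\rangle^2.$$

Thus $|\langle\tilde y,y\rangle|\ge1-6\kappa$, that is, $\min\{\kappa_0,1-\kappa_0\}\le3\kappa$.

Apply Freedman's inequality on $L_0$ to both orientations of the pilot. W.h.p., $|\hat\kappa-\kappa_0|\le\kappa_0/2+40\lambda$ and $\hat\kappa\le5\kappa+40\lambda$. Therefore

$$2\kappa_0+2\epsilon\le\eta\lesssim\kappa+\lambda+\epsilon,\qquad r_1^2=r_T^2\lesssim\lambda\kappa+\lambda^2+\nu. \tag{10}$$

**Lemma 2.** *Fix $t\ge1$. Condition on $L_0,\dots,L_{t-1}$, and assume (10). Let $\bar w$ be the conditional mean of $w$, and put $e=\hat w_t-w$ and $e'=w-\bar w$. Let $\rho,\rho'\in\{e,e'\}$. For a fixed vector $\tau$ and a fixed zero-diagonal matrix $M$ with entries bounded by $b$, except with probability $O(n^{-5})$,*

$$|\langle\tau,\rho\rangle|\le N_t(\tau),\qquad |\langle\rho',M\rho\rangle|\le2br_t^2.$$

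*Proof.* The vectors $\hat w_t$ and $w$ have the same conditional mean, so the pairs $(e_i,e_i')$ are centred. They are also independent. We have $\operatorname{Var}(\hat w_{t,i})\le4\cdot1\{y_i\ne\tilde y_i\}/\epsilon_t$ and $\operatorname{Var}(w_i)\le\epsilon$. Hence $|\rho_i|\le4/\epsilon_t$ and $\operatorname{Var}(\rho_i)\le10\phi_i/\epsilon_t$, where $\phi_i=\max\{1\{y_i\ne\tilde y_i\},\epsilon\}$. Since $\|\phi\|_1\le\eta$, Freedman's inequality gives the first bound.

By that bound and (3), all the partial sums $\tau_i=\frac1n\sum_{j<i}M_{ij}\rho_j$ lie in $[-br_t,br_t]$, except with probability $2n^{-5}$. Clip them to this interval. The clipped values are predictable in node order, so Freedman's inequality gives $|\langle\rho',\tau\rangle|\le br_t^2$. The terms with $j>i$ are handled in reverse order. □

**Lemma 3.** *Suppose Step 4 is reached, and put $X_1=2$ and $X_t=1600r_t^2$ for $t\ge2$. Then*

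$$\delta\le\langle z,Bz\rangle+X_t\quad\text{on }Z(K_t). \tag{11}$$

*Moreover, w.h.p., $(w,\langle w,Bw\rangle)\in K_t$ for every $t$.*

*Proof.* First note that (11) implies the hypothesis of Lemma 1 for $K_t$. Indeed, for $(z,\delta)\in K_t$, either $\delta<\|z\|_1^2$ or $(z,|z|,\delta)\in Z(K_t)$.

For $t=1$, (11) is trivial, and membership follows from $\|w-\tilde y\|_1\le2\kappa_0+|\mathcal L|/n\le\eta$.

Now let $t\ge2$. We may assume $Z\ne\emptyset$. Write $X=X_{t-1}$, $r=r_t$ and $N=N_t$. We have $\sqrt X\le80r$, because $r_2\ge1$ and $r_{t-1}\le2r_t$ for $t\ge3$.

*The residual is small.* The entries of $B$ and $gg^\top$ lie in $[-1,1]$, so $|B_{ij}-g_ig_j|+|B_{ij}+g_ig_j|\le2$. For $(z,u,\delta)\in Z$, it follows that

$$u_iu_j|E_{ij}|\le2u_iu_j-z_iz_j(B_{ij}+g_ig_j).$$

Sum over $i,j$, then use $\|u\|_1^2\le\delta$, the induction hypothesis and Lemma 1:

$$\frac1{n^2}\sum_{i,j}u_iu_j|E_{ij}|\le2\delta-\langle z,Bz\rangle-\langle g,z\rangle^2\le2X. \tag{12}$$

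*The charge is small.* Fix a point of $Z$. Set $\theta_{ij}=1$ when $u_i<u_j$, breaking ties by index. By (12) and $|E_{ij}|\le2$,

$$\frac1n\sum_iu_i^2\|M_i\|_2^2\le\frac2{n^2}\sum_{i,j}u_iu_jE_{ij}^2\le8X.$$

Let $b_i=1-\tilde y_iz_i=|z_i-\tilde y_i|$. Then $\|b\|_1\le\eta$ and $u_i+b_i\ge1$. Considering $b_i\ge1/2$ and $b_i<1/2$ separately gives $\min\{u_i,b_i\}^2\le2u_i^2b_i$. By Cauchy–Schwarz, the sum in (4) is at most $4\sqrt{\eta X}$.

That sum is convex in $\theta$ and concave on $Z$. By the minimax theorem, the matrix $M$ chosen by SPR satisfies the same bound on all of $Z$.

For $d=z-z^0$, the value $|d_i|$ is at most twice the weight $\min\{u_i,b_i\}$ evaluated at the midpoint of $(z,u,\delta)$ and $(z^0,u^0,\delta^0)$. This midpoint lies in $Z$. Also $\|d\|_1\le2\eta$ and $|M_{ij}|\le4$. By (3), on $Z$,

$$\Gamma:=\frac1n\sum_i|d_i|N(M_i)\le8r\sqrt X+8r^2. \tag{13}$$

*The invariant is preserved.* Expanding the quadratic form around $z^0$ gives, for every $z\in[-1,1]^n$,

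$$\langle z,Bz\rangle-\ell(z)=\langle g,z-\hat w_t\rangle^2+\langle d,M(z-\hat w_t)\rangle+\frac1{n^2}\sum_iE_{ii}d_i^2. \tag{14}$$

The last term has absolute value at most $4/n\le r^2$.

Take $(z,u,\delta)\in Z(K_t)\subseteq Z$. The row constraints in (5), with (14), give $\ell(z)\le\langle z,Bz\rangle+\Gamma+r^2$. The column constraints, (3) and the triangle inequality give

$$N(M^\top\hat d)\le N(M^\top d)+r\|M^\top(\hat w_t-z)\|_\infty\le\Gamma+4r^2.$$

By (6) and (13),

$$\delta-\langle z,Bz\rangle\le2\Gamma+23r^2\le16r\sqrt X+39r^2\le1319r^2<X_t.$$

*The truth survives.* The objects $g$, $M$, $z^0$ and $\bar d=\bar w-z^0$ are fixed given the earlier batches. By Lemma 2, $w$ satisfies (5). Put $z=w$ in (14), so that $d=\bar d+e'$ and $z-\hat w_t=-e$. Lemma 2 gives

$$\langle w,Bw\rangle-\ell(w)\le2r^2+|\langle M^\top\bar d,e\rangle|+|\langle e',Me\rangle|\le N(M^\top\bar d)+10r^2.$$

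Finally, $\hat d-\bar d=e+e'$, so

$$N(M^\top\bar d)\le N(M^\top\hat d)+r\|M^\top(e+e')\|_\infty\le N(M^\top\hat d)+8r^2.$$

This proves (6) for the true pair. □

**Completing the proof.** Use Lemma 2 with $t=1$, and write $r=r_1\lesssim\sqrt\lambda$. We obtain $\big|\|Bw\|_\infty-a\big|\le r$ and $\|B\bar w\|_\infty\le a+2r$. Therefore

$$|\hat H-H_U|=|2\langle B\bar w,e\rangle+\langle e+2e',Be\rangle|\le2ra+10r^2. \tag{15}$$

Suppose Step 2 returns. Then $a\le G_++r$, which gives (9), and

$$|H_U|\le a^2/2+2ra+40r^2\le G_++^{\!\!\!\phantom{2}}\!\!\!\!\!\!\phantom{+}G_++O(r^2)$$

in the sense that $|H_U|\le G_+^2+O(r^2)$. The nonnegative terms $1-\operatorname{sign}(\langle y,By\rangle)y_iy_jB_{ij}$ average to $\kappa$. Restricting their sum to $U\times U$ shows that $|H_U|\ge\alpha^2-\kappa$. Since $a\le\alpha+r$, $\alpha\ge1/4$ and $\lambda$ is small, the bound $|H_U|\le a^2/2+2ra+40r^2$ forces $\kappa\ge\lambda$. Now (10) gives (8).

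Suppose Step 2 does not return. Then (15) is less than $|\hat H|/2$. After the sign change we therefore have $\langle w,Bw\rangle=|H_U|\ge a^2/4$, so (9) will follow from (8). There are two cases.

- If Step 3 returns, then $\kappa_0\le180\lambda<1/2$, and hence also $\kappa_0\le3\kappa$. Expansion around $z^0$ gives
$$\langle z,Bz\rangle-2\|z-z^0\|_1^2\le\varphi(z)\le\langle z,Bz\rangle\le\|z\|_1^2.$$
Since $\varphi\ge-7$, we can apply Lemma 1 at $(w,\varphi(w))$ with $X=0$. It gives $G_+^2\ge|H_U|-8\kappa_0^2$, which implies (8).
- If Step 4 returns, then $\hat\kappa>50\lambda$ implies $\kappa\ge\lambda$. Lemmas 1 and 3 give $G_+^2\ge|H_U|-1600r_T^2$, and (10) gives (8). □

### B Proof of Theorem 1

The next lemma accounts for the randomness of the latent variables.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be independent. Let $k$ be a symmetric zero-diagonal matrix with entries bounded by $2$. Suppose that, given $\zeta$, the entries above the diagonal are independent, and the law of $k_{ij}$ depends on $\zeta$ only through $\zeta_i,\zeta_j$. Put $\bar k=\langle1,k1\rangle$. Then w.h.p.*

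$$|\bar k-\mathbb E\bar k|\lesssim\sqrt\nu\,\|k1\|_2+\nu.$$

*If the entries are nonnegative, then w.h.p. $\bar k\le\mathbb E\bar k+O(\sqrt{\nu\,\mathbb E\bar k}+\nu)$.*

*Proof.* Conditional independence gives $\bar k-\mathbb E[\bar k\mid\zeta]=O(\nu)$ w.h.p. Let $\psi_i=\mathbb E[(k1)_i\mid\zeta_i]$. The Hoeffding decomposition reads

$$\mathbb E[\bar k\mid\zeta]-\mathbb E\bar k=\frac2n\sum_i(\psi_i-\mathbb E\psi_i)+\frac2n\sum_iD_i,\qquad D_i=\frac1n\sum_{j<i}d_{ij}(\zeta_i,\zeta_j),$$

where each $d_{ij}$ is bounded and centred in either argument.

The $D_i$ are martingale differences. Conditioning on $\zeta_i$ shows that $|D_i|\lesssim\sqrt\nu$, except with probability $2n^{-6}$. Truncate them at this level. The resulting conditional means have expected absolute value $O(n^{-6})$, so their sum is w.h.p. at most $1$ in absolute value. Freedman's inequality for the recentred differences gives $\sum_iD_i=O(\ln n)$.

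The first term of the decomposition is $O(\sqrt{\nu V}+\nu)$, where $V=\mathbb E\|\psi\|_2^2$. The $\psi_i$ are bounded and independent, so w.h.p. $V\le2\|\psi\|_2^2+O(\nu)$. Given $\zeta_i$, the entries of row $i$ are independent, so w.h.p.

$$\|k1-\psi\|_\infty\lesssim\sqrt\nu. \tag{16}$$

This proves the first claim. The second follows from $\|k1\|_2^2\le2\bar k$ by solving a quadratic inequality. □

Now put $\xi=\sqrt{(1-m)\nu}$ and $R=R(m)$. Since $s\ge\ln n$, we have $\nu\le1-m$ and $m\xi+\xi^2+\nu\lesssim R$.

Apply Lemma 4 with $\zeta_i=(x_i,1\{i\in U\})$ and

$$k_{ij}=1-\sigma y_iy_jB_{ij}\quad(i\ne j). \tag{17}$$

Counting same-class and different-class pairs gives $\mathbb E\bar k\le1-h\le2(1-m)$. Hence $\kappa\lesssim1-m$, and (8) gives $G_+^2\ge|H_U|-O(R)$. We bound $|H_U|$ in two cases.

If $m\ge1/2$, apply Lemma 4 to $k_{ij}1\{i,j\in U\}$. It gives

$$|H_U|\ge\alpha^2-\bar\alpha^2(1-h)-O(\xi)\ge\alpha^2h-O(R).$$

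If $m<1/2$, then $\lambda\lesssim R$ and $\xi\asymp\sqrt\nu$. Apply Lemma 4 to $\sigma w_iw_jB_{ij}$, whose average has mean $\bar\alpha^2h+O(1/n)$. With (9), it gives

$$|H_U|\ge\bar\alpha^2h-O(\sqrt\nu\,\|Bw\|_\infty+\nu)\ge\bar\alpha^2h-O(\xi G_++R).$$

In this case we also have $|\alpha^2-\bar\alpha^2|m^2\lesssim R$.

In both cases, (7) yields

$$G_+^2+O(\xi G_+)\ge\alpha^2m^2+CR/16-O(R).$$

Fix a constant $C_1\ge1$. If $G<\alpha m+C_1\xi$, the left side is at most $\alpha^2m^2+O(C_1^2R)$, which is impossible for $C$ large enough. So $G\ge\alpha m+C_1\xi$.

Over the final random prediction, the mean number of mistakes is therefore

$$\tfrac n2(\alpha-G)\le s-\tfrac n2\big(C_1-O(1)\big)\xi.$$

The number of mistakes exceeds its mean by at most $O(\sqrt{s\ln n}+\ln n)=O(n\xi)$, w.h.p. Taking $C_1$ large gives $S\le s$ with probability $1-O(n^{-3})$. □

### C Proof of Theorem 2

Draw $y$ uniformly from the balanced vectors, and give the algorithm the latent variables. The graph then carries no further information. It suffices to show that the average failure probability is at least $1/n$.

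For a finite latent space, let $n_{x,\pm}$ count the unlabelled nodes with latent value $x$ and label $\pm1$. Put $\Pi=\sum_x\min\{n_{x,+},n_{x,-}\}$. Then

$$P(S>s)\ge\tfrac12P(\Pi>s). \tag{18}$$

To see this, choose for each $x$ a uniformly random maximum matching between the oppositely labelled nodes counted by $n_{x,\pm}$. Reveal the unordered pairs and all labels outside them. The orientations of the $\Pi$ pairs remain independent and uniform. Each pair contributes either exactly one mistake, or zero or two with equal probability. Their total is symmetric about $\Pi$, which proves (18).

We also use $W\sim\mathrm{Bin}(n/2,\bar\alpha(1-m))$. It has mean $s$, and its variance $s(1-2s/n)$ is at least $\min\{s/2,\epsilon n/4\}\ge\frac14\ln n$. The Berry–Esseen and Chebyshev inequalities give

$$P(s<W\le s+2\sqrt n)\ge1/3. \tag{19}$$

**Part (a).** Let $x_i=y_i$ with probability $\sqrt h$, and $x_i=0$ otherwise. Set $f(x,x')=(1+\sigma xx')/2$ if $xx'\ne0$, and $f(x,x')=\min\{p,q\}/(1-h)$ otherwise. This is a valid model with parameters $p,q$.

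Since $\sqrt h\le m$, the independent counts $n_{0,+}$ and $n_{0,-}$ each stochastically dominate $W$. By (18) and (19), the failure probability is at least $1/18$.

**Part (b).** Put $c=1/100$. By (a), we may assume $h>m^2$. We distinguish which term of $R$ is larger.

*Case 1: $m\xi>(1-m)\min\{\lambda,1-m\}$.* Here $\sqrt h\le m+c\xi$. Also $m\ge\xi$, since otherwise $m\xi\le\nu\le\lambda/2$, contrary to the case assumption.

Let $Q_a$ be the model with $x_i\in\{\pm1\}$, $\mathbb Ex_i=ay_i$ and $f(x,x')=(1+\sigma xx')/2$. It has $p+q=1$ and $p-q=\sigma a^2$.

Under $Q_{m-c\xi}$, each of the four counts $n_{x,\pm}$ is binomial with mean at least $s/2+(c/4)\sqrt{s\ln n}$. By Chebyshev's inequality, all four exceed $s/2$ with probability $1-o(1)$. So (18) gives failure probability at least $1/3$ under this model. Moreover,

$$\mathrm{KL}(Q_{m-c\xi}\,\|\,Q_{\sqrt h})\le\frac{n(2c\xi)^2}{1-h}\le8c^2\ln n,$$

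because $1-h\ge1-\sqrt h\ge(1-m)/2$. Data processing gives $Q'(F)\ge\exp\{-(\mathrm{KL}(Q\|Q')+\ln2)/Q(F)\}$ for any event $F$. The failure probability under $Q_{\sqrt h}$ is therefore at least $n^{-24c^2}/8>1/n$.

*Case 2: $m\xi\le(1-m)\min\{\lambda,1-m\}$.* Write $h=m^2+(1-m)^2\beta^2$. Then $\beta^2\le2c\min\{\lambda/(1-m),1\}$.

Draw a hidden sign $\vartheta$ uniformly. Each latent variable consists of a type and a sign $b_i$. With probability $m$, a node has type 1 and $b_i=y_i$. Otherwise it has type 2 and $\mathbb Eb_i=\vartheta\beta y_i$. The edge probability is $(1+\sigma b_ib_j)/2$ within a type and $1/2$ across types. Both values of $\vartheta$ give the required $p,q$.

Let $J$ be the set of unlabelled type-2 nodes, and let $k$ be the number of labelled ones. Let $F$ be the event that $J$ contains equally many nodes of each class, $|J|>2s$, and $k\le10\epsilon(1-m)n$.

The two classes have independent and identically distributed counts. By (19) and Markov's inequality, with probability at least $1/5$ a given class contributes a number in $(s,s+2\sqrt n]$ to $|J|$ and at most $5\epsilon(1-m)n$ to $k$. Cauchy–Schwarz over the possible contributions to $|J|$ gives $P(F)\gtrsim n^{-1/2}$.

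Condition on $y$, $\vartheta$, the types and $\mathcal L$. Pair each configuration in $F$ with the one obtained by negating $\vartheta$ and negating $y$ on $J$. The partner is balanced, lies in $F$, and is equally likely. The two laws of the observations differ only in the $k$ signs of the labelled type-2 nodes. Their Hellinger affinity is $(1-\beta^2)^{k/2}$, so their overlap $1-\mathrm{TV}$ is at least

$$\tfrac12(1-\beta^2)^k\ge\tfrac12e^{-2k\beta^2}\ge\tfrac12n^{-40c}.$$

Any prediction makes a total of $|J|>2s$ mistakes on $J$ against the two label vectors, so it fails for one of them. The average failure probability is thus $\gtrsim n^{-1/2-40c}=n^{-0.9}$, which exceeds $1/n$ for large $n$. □

### D Proof of Proposition 2

For sufficiency, take $k$ as in (17) and $\psi$ as in Lemma 4. The events $\{\psi_i>1/2\}$ are independent, and their probabilities sum to at most $2n(1-h)$. The probability that more than $s$ of them occur is at most

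$$\Big(\frac{2en(1-h)}{s+1}\Big)^{s+1}\le\frac1{2n}.$$

By Lemma 4, w.h.p. $\kappa=o(1)$. The pilot bound then gives $B\tilde y=\pm By+o(1)$, uniformly over coordinates. By (16), $\sigma y_i(By)_i=1-\psi_i+o(1)$. Up to a global sign, the rule is therefore correct wherever $\psi_i\le1/2$. The at most $\sqrt n$ remaining nodes are independent of $\mathcal L$, so the majority on $\mathcal L$ selects the right sign w.h.p.

For necessity, use the model $Q_{\sqrt h}$ of Supplement C. The number $W'$ of unlabelled nodes with $x_i\ne y_i$ is $\mathrm{Bin}(n,\pi)$ with $\pi\ge(1-h)/8\ge25\chi$. Put $j=s+1$. If $n\pi\ge j$, then $P(W'\ge j)\ge1/2$. Otherwise,

$$P(W'\ge j)\ge(n\pi/j)^je^{-2j}\ge(25/e^2)^j/n\ge3/n.$$

W.h.p., both counts with $x_i=y_i$ exceed $s$, and then $W'\ge j$ implies $\Pi>s$. By (18), the failure probability is at least $1/n$. □
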